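# Clustering with Center Constraints at No Extra Cost: The Threshold Is One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite metric space, we want to choose centers at pairwise distance at least 1 so that the total distance from the points to their nearest centers is minimized. Any point may be a center, and the number of centers is free. The known bi-criteria algorithm for this problem weakens the separation and also increases the cost. We ask whether weakening the separation alone can be enough.

We show that it can. In every metric, a deterministic strongly polynomial algorithm finds centers at pairwise distance at least 1/3 whose cost is *at most* the optimum for separation 1. For every constant β > 1/3, the same task with separation β is NP-hard, even under the maximum norm in a constant dimension that depends on β. The threshold is also 1/3 for sums of squared distances and for the covering radius.

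For 1/3 < β ≤ 1/2 and assuming P ≠ NP, we determine the best cost ratio in general metrics to within 10%. For the covering radius we determine it exactly, for every β < 1.

## 1 Introduction

Let (V,d) be a metric space with n points. A nonempty set S ⊆ V is *β-separated* if any two of its points are at distance at least β. Chalermsook and Venkatasubramanian [3] studied the following problem under the name d-mwis.

**Problem 1.1 (d-mwis).** Find a 1-separated set S ⊆ V that minimizes $\sum_{v\in V} d(v,S)$.

The problem is hard to approximate, so it is natural to relax the constraint. An *(α,β)-approximation* returns a β-separated set whose cost is at most α times the optimum of Problem 1.1.

For Euclidean space, [3] gives an (O(1/ε), 1−ε)-approximation by LP rounding. Its analysis pays a factor 10/ε, which is 20 at separation 1/2 and 15 at separation 1/3. The same paper states that (1,β)-approximation is NP-hard in the plane when β > 1/2. The range of that statement suggests a question that, to our knowledge, has not been asked.

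**Question 1.2.** Is there a constant β > 0 for which a (1,β)-approximation can be computed in polynomial time? If so, what is the largest one?

A positive answer is not to be expected on general grounds. Minimizing the cost over β-separated sets is just a rescaled copy of Problem 1.1. Also, if the permitted centers form a set distinct from the clients, the task is NP-hard for every β > 0 (Remark 3.3).

**Location with distance constraints.** Lower bounds on the distances between facilities have a long history in operations research [11], and their median versions are studied through integer programming [12]. The closest approximation guarantee for Problem 1.1 that we know of is the one in [3].

**Dispersion and diversity.** Any point is at distance less than 1/2 from at most one member of a 1-separated set. This fact underlies algorithms for max-min dispersion [14] and for its variants with fairness constraints [1] or submodular utilities [5], and we use it too. It suggests that the answer to Question 1.2 should be 1/2. For assignment costs in general metrics, that guess is wrong.

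### 1.1 Our Contributions

Assuming P ≠ NP, the answer to Question 1.2 in general metrics is exactly 1/3.

Our algorithm is a local search. A move inserts one point, deletes the centers that conflict with it, and fills the resulting holes greedily. At separation 1/3, polynomially many moves bring the cost down to the optimum of Problem 1.1 or below. This holds in every metric, and each point may have its own nondecreasing cost function. In Euclidean space the cost is even at most the value of the linear program of [3], although the algorithm never solves a linear program.

The analysis sums the effects of inserting each optimal center, as is usual in local search [2]. The new point is that *at most one insertion matters to each client*. The relevant insertions lie within 1/3 of the client or of its current center, and that region has diameter less than 1.

For every β > 1/3, we prove that (1,β)-approximation is NP-hard, even in $(\mathbb R^D,\ell_\infty)$ with D depending only on β.

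We then study how the ratio grows past the threshold. For the sum of p-th powers of distances, put

$$g=\Big(\frac{2\beta}{1-\beta}\Big)^p-1 .$$

For 1/3 < β ≤ 1/2, the best ratio lies between 1 + g/e and 1 + g/2. When p = 1 these bounds differ by less than 10%. In particular, we obtain a (3/2 + ε, 1/2)-approximation for Problem 1.1 in every metric. For the covering radius, the upper and lower bounds match.

**Table 1.** Cost ratios in general metrics. The lower bounds assume P ≠ NP.

| Objective | Separation | Upper bound | Lower bound |
|---|---|---|---|
| Sum of nondecreasing costs, or radius | β ≤ 1/3 | 1 | |
| Sum of p-th powers | 1/3 < β ≤ 1/2 | 1 + g/2 + ε | 1 + g/e − ε |
| Radius | 1/3 < β ≤ 2/3 | 3β | 3β − ε |
| Radius | 2/3 < β < 1 | β/(1−β) | β/(1−β) − ε |

We leave two things undetermined. One is the exact ratio in the second row. The other is the threshold for the Euclidean norm, which is at least 1/3 by our algorithm and at most 1/2 by the statement in [3].

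**Organization.** Section 3 proves hardness above the threshold. Section 4 gives the algorithm at the threshold. Section 5 treats larger separations and the covering radius.

## 2 Preliminaries

**Objectives:** For a fixed integer p ≥ 1, let $\mathrm{cost}_p(S)=\sum_v d(v,S)^p$. The *radius* of S is $\max_v d(v,S)$. For each objective, OPT denotes its minimum over the 1-separated sets. As in Section 4 of [3], centers at distance exactly 1 do not conflict. The parameters β and ε are fixed rationals.

**Nets:** We write B(v,r) = {u ∈ V : d(u,v) < r}. A *β-net* is an inclusion-maximal β-separated set. Every point is at distance less than β from a β-net. Any β-separated set extends greedily to a β-net in O(n²) time.

**Running times:** We count arithmetic operations and comparisons. Our algorithms take polynomial time on rational distance matrices, and they apply to Euclidean inputs in the real RAM model. We bound the number of iterations by the following known fact.

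**Lemma 1 (Goemans; see Radzik [13]).** Let $c\in\mathbb R^N_{\ge0}$ and $z_1,\dots,z_q\in\{-1,0,1\}^N$. If $0<c\cdot z_{i+1}\le\frac12\,c\cdot z_i$ for all i < q, then q = O(N log N).

**Grouped set systems:** A *grouped system* consists of a universe U and a family F of nonempty subsets of U, divided into m nonempty groups. The same subset may occur several times. A *selection* takes at most one set from each group. The system is *perfect* if some selection takes exactly one set from each group and these sets partition U.

## 3 Hardness Above One Third

This section proves the following theorem.

**Theorem 2.** Fix β ∈ (1/3, 1/2], an integer p ≥ 1, and ε > 0. Unless P = NP, the following hold for the objective $\mathrm{cost}_p$.

1. There is no polynomial-time (1,β)-approximation, even for points in $(\mathbb R^D,\ell_\infty)$ with D = O(1/(3β−1)).
2. There is no polynomial-time (1 + g/e − ε, β)-approximation in general metrics.

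Part 1 also rules out every β > 1/2, since a β-separated set is then 1/2-separated.

We reduce from covering problems, in the manner of Guha and Khuller [9]. Here the lengths must make an exact cover 1-separated, and they must prevent clients from profiting by becoming centers. Part 2 uses Feige's theorem in its standard form with disjoint sets.

**Theorem 3 ([6]; see also [7]).** Fix η > 0. Given a family of subsets of U and an integer m, it is NP-hard to distinguish the following cases.

- (Yes-Instance) Some m sets partition U.
- (No-Instance) Any m sets leave at least (1/e − η)|U| elements uncovered.

**Construction:** Take a grouped system, an integer M ≥ 2, and rational lengths δ and b with

$$\tfrac14\le\delta\le\tfrac13,\qquad 1-2\delta\le b\le 2\delta,\qquad b<\beta. \tag{1}$$

The space V has one point for each set in F and M *copies* of each element of U. We add three kinds of edges.

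- Two sets in the same group are joined by an edge of length 1 − 2δ.
- Two copies of the same element are joined by an edge of length b.
- A set is joined to every copy of each of its elements by an *incidence edge* of length δ.

Let d be the shortest-path distance, truncated at 1. All edge lengths lie in [δ, 2δ]. Hence the distance between adjacent points is the length of their edge, and distinct nonadjacent points are at distance at least 2δ ≥ b.

**Analysis:** Say that S ⊆ V *covers* an element if some set in S ∩ F contains it.

**Claim 3.1.** A nonempty selection of pairwise disjoint sets is 1-separated.

*Proof.* A path between sets from different groups uses a positive even number of incidence edges. If it uses at least four, its length is at least 4δ ≥ 1. If it uses exactly two and the sets are disjoint, it must also use an edge of another kind. Its length is then at least 2δ + (1 − 2δ) = 1. ∎

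**Claim 3.2.** Let S be β-separated. Then S ∩ F is a selection. Every copy of a covered element is at distance exactly δ from S. At least M − 1 copies of each uncovered element are at distance at least b from S.

*Proof.* Every edge is shorter than β, so S contains no two adjacent points. Thus S contains at most one set from each group, at most one copy of each element, and no copy of a covered element. The only other points at distance less than b from a copy are the sets that contain its element. ∎

For the sum objectives, choose b ∈ (1/3, β) and δ = (1−b)/2. Since β ≤ 1/2, condition (1) holds. Moreover 1 − 2δ = b > δ. Put

$$Y=M|U|\,\delta^p+(|F|-m)\,b^p .$$

**Lemma 4.** Suppose that each element lies in at most k sets. If the system is perfect, then OPT ≤ Y. In any case, a β-separated set S that leaves h elements uncovered satisfies

$$\mathrm{cost}_p(S)\ \ge\ Y+h\big((M-k-1)b^p-M\delta^p\big).$$

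*Proof.* A perfect selection is 1-separated by Claim 3.1. It serves each copy at distance δ and each unselected set at distance b, so its cost is Y.

Now consider S. By Claim 3.2, the copies contribute at least $(|U|-h)M\delta^p+h(M-1)b^p$. At least |F| − m − kh sets lie outside S and contain only covered elements. No copy adjacent to such a set belongs to S, so each of these sets contributes at least $b^p$. Adding the two contributions gives the bound. ∎

*Proof of Theorem 2, part 2.* Given an instance of Theorem 3, form m groups, each a copy of the whole family. A Yes-Instance gives a perfect system. In a No-Instance, every selection leaves at least (1/e − η)|U| elements uncovered.

Take k = |F| and M = ⌈|F|/η⌉. Then $Y\le M|U|(\delta^p+\eta)$ and $(k+1)b^p\le2\eta M$. By Lemma 4, for small η, every β-separated set in a No-Instance costs at least

$$\Big(1+\big(\tfrac1e-\eta\big)\frac{b^p-\delta^p-2\eta}{\delta^p+\eta}\Big)\,Y .$$

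The factor tends to 1 + g/e as η → 0 and b → β. In a Yes-Instance, OPT ≤ Y. ∎

*Proof of Theorem 2, part 1.* Call a system *balanced* if all sets within a group have the same size and these sizes, one per group, add up to |U|. In a balanced system, any selection that covers U is perfect.

*Step 1: A balanced system.* Three-dimensional matching is NP-complete even when every element lies in at most three triples [8]. Let $X_1,X_2,X_3$ be the three coordinate sets, of equal size. We may assume that every element lies in some triple.

Put $U=X_2\cup X_3$. Group the triples by their first coordinate, and view each triple as the set of its other two coordinates. The system is balanced, has k = 3, and is perfect exactly when a perfect matching exists.

*Step 2: A grid layout.* The *incidence multigraph* has a node for each group and each element. For every set A and every a ∈ A, it has an edge between a and the group of A. Its maximum degree is at most 6.

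To *stretch* this edge, replace a in A by a new element a′, and add a new group consisting of the sets {a′} and {a}. The edge becomes a path with two new nodes. The system stays balanced, and k = 3 remains valid. In a perfect selection, the new group takes {a} exactly when A is selected. So the new system is perfect if and only if the old one is.

Number the original nodes, and place node i at (i,i). For each original edge between nodes i < j, stretch j − i − 1 times and place the new nodes, in order, at

$$(i+1,i),\dots,(j-1,i),\ (j,i+1),\dots,(j,j-1).$$

Adjacent nodes are now at $\ell_\infty$-distance at most 1. An off-diagonal position (x,y) receives nodes only from edges incident to node x or node y. Hence every position holds at most 12 nodes.

*Step 3: The metric.* Apply the construction with b = (β + 1/3)/2 and M = ⌈8/(3β−1)⌉. Since b − δ = (3β−1)/4 and b < 1/2, we have (M−4)b > Mδ. It follows that $(M-4)b^p>M\delta^p$. By Lemma 4, OPT ≤ Y if the system is perfect. Otherwise every β-separated set costs more than Y.

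*Step 4: Coordinates.* Give each v ∈ V the position φ(v) of its group or element. Each position holds at most 12M points. Every edge has length at least 1/4 and moves the position by at most 1, so

$$d(u,v)\ \ge\ \min\{1,\ \|\varphi(u)-\varphi(v)\|_\infty/4\}. \tag{2}$$

Color each point by φ(v) modulo 9, together with its index among the points at its position. There are O(M) color classes, and distinct points of a class have positions at least 9 apart. Following Fréchet's embedding, define

$$\Phi(v)=\big(\varphi(v)/4,\ (d(v,C))_C\big),$$

where C ranges over the nonempty color classes. We claim that $\min\{1,\|\Phi(u)-\Phi(v)\|_\infty\}=d(u,v)$.

If the positions of u and v are more than 4 apart, both sides equal 1. Otherwise no coordinate differs by more than d(u,v), by (2) and the triangle inequality. In this case every other point in the class of u has its position at least 5 away from φ(v), and so is at distance 1 from v. The coordinate of that class therefore differs by exactly d(u,v). This proves the claim.

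Thus Φ preserves the β-separated sets and the 1-separated sets. It decreases no cost, and it preserves the cost of a perfect selection. The gap from Step 3 therefore holds in dimension O(M). ∎

**Remark 3.3.** Suppose that only the sets may be centers and only the elements pay. Take the system of Step 1 with one copy of each element, incidence edges of length 1/2, and edges of length β/2 within groups. A perfect selection is 1-separated and has total distance |U|/2. Any selection that misses an element costs more. So in this variant, (1,β)-approximation is NP-hard for every β ∈ (0,1]. An algorithm for Question 1.2 must use the fact that clients can become centers.

## 4 Optimal Cost at Separation One Third

In this section, each point v has a nondecreasing function $f_v:[0,\infty)\to[0,\infty)$, and

$$\mathrm{cost}(S)=\sum_v f_v(d(v,S)).$$

**Theorem 5.** Given any n-point metric and the values $f_v(d(u,v))$, a deterministic algorithm finds a 1/3-separated set S with cost(S) ≤ OPT. It uses O(n⁶ log n) additions and comparisons.

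### 4.1 An LP Relaxation

We compare the algorithm with a linear program. The variable x(u) opens a center at u, and y(u,v) assigns v to u. We write $x(Z)=\sum_{u\in Z}x(u)$.

$$
\begin{aligned}
\text{(LP)}\qquad \min\ & \sum_{u,v} f_v(d(u,v))\,y(u,v)\\
\text{s.t. }\ & x\big(B(v,\tfrac13)\cup B(s,\tfrac13)\big)\le1 && \text{for all } v,s \text{ with } d(v,s)<\tfrac13,\\
& 0\le y(u,v)\le x(u) && \text{for all } u,v,\\
& \textstyle\sum_u y(u,v)=1 && \text{for all } v.
\end{aligned}
$$

Let L be its optimal value.

**Lemma 6.** L ≤ OPT.

*Proof.* If d(v,s) < 1/3, any two points of B(v,1/3) ∪ B(s,1/3) are at distance less than 1. So a 1-separated set, with its nearest-center assignment, is feasible. ∎

In Euclidean space, this union lies in the open ball of radius 1/2 around the midpoint of v and s. The relaxation of [3] allows mass at most 1 in every such ball. Hence, for $f_v(r)=r$, the value L is also at most the value of that relaxation.

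### 4.2 The Local Search

We describe the search for a general β and a general objective, since Section 5 reuses it.

**Algorithm:** Given a β-net S and a point u ∈ V, obtain a new β-net $S^u$ in three steps.

1. Delete from S all points of B(u,β).
2. Insert u.
3. Extend the result greedily to a β-net.

Start from any β-net. In each iteration, replace S by the set $S^u$ of smallest objective value. If u ∈ S then $S^u=S$, so the objective never increases. An iteration takes O(n³) operations.

**Observation 4.1.** Let s be a point of S nearest to v. For every u ∈ V:

- (a) $d(v,S^u)\le\min\{d(v,u),\beta\}$.
- (b) If d(u,s) ≥ β, then $d(v,S^u)\le d(v,S)$.

Part (a) holds because $S^u$ is a β-net containing u. Part (b) holds because s is not deleted.

**Correctness:** Set β = 1/3, and use cost as the objective.

**Lemma 7.** Let (x,y) be an optimal solution of (LP). Every 1/3-net S satisfies

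$$\sum_u x(u)\big(\mathrm{cost}(S^u)-\mathrm{cost}(S)\big)\ \le\ L-\mathrm{cost}(S).$$

*Proof.* Fix v, and let s be a point of S nearest to v. Define

$$c=f_v(d(v,s)),\qquad c^*=f_v(\tfrac13),\qquad \Delta(u)=f_v(d(v,S^u))-c .$$

Since S is a net, d(v,s) < 1/3. Therefore $c\le c^*$, and the set Z = B(v,1/3) ∪ B(s,1/3) satisfies x(Z) ≤ 1. Let

$$\sigma(u)=c^*-f_v\big(\min\{d(u,v),\tfrac13\}\big).$$

This quantity is nonnegative and vanishes outside Z.

For u ∈ Z, Observation 4.1(a) gives $\Delta(u)\le c^*-c-\sigma(u)$. For u ∉ Z, Observation 4.1(b) gives Δ(u) ≤ 0. Hence

$$
\begin{aligned}
\sum_u x(u)\Delta(u)
&\le x(Z)\,(c^*-c)-\sum_u x(u)\sigma(u)\\
&\le c^*-c-\sum_u y(u,v)\sigma(u)\\
&=\sum_u y(u,v)\,f_v\big(\min\{d(u,v),\tfrac13\}\big)-c\\
&\le\sum_u y(u,v)\,f_v(d(u,v))-c .
\end{aligned}
$$

Summing over v proves the lemma. ∎

Lemma 7 shows that every local optimum costs at most L. We need not wait for a local optimum, because the cost falls to L quickly.

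*Proof of Theorem 5.* Let γ = cost(S) − L, and suppose that γ > 0. The constraints with v = s give x(u) ≤ 1 for all u, so x(V) ≤ n. By Lemma 7, some move lowers the cost by at least γ/n. Thus after n iterations the gap is at most γ/2.

Every gap is a {−1,0,1}-combination of the n² + 1 nonnegative numbers $f_v(d(u,v))$ and L. By Lemma 1, the gap can stay positive for only O(n² log n) blocks of n iterations. Once it is nonpositive, it remains so. After O(n³ log n) iterations, we therefore have cost(S) ≤ L ≤ OPT. ∎

The freedom to choose $f_v$ also accommodates service requirements. Suppose that each v needs a center within distance $r_v$, and that some 1-separated set meets all these requirements. Add a sufficiently large penalty to $f_v(r)$ for $r>r_v$. The algorithm then returns a 1/3-separated set that meets every requirement and costs no more than the best such 1-separated set.

## 5 Beyond the Threshold

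### 5.1 Sums of Distances

**Theorem 8.** Fix β ∈ (1/3, 1/2], an integer p ≥ 1, and ε > 0. In every metric, the objective $\mathrm{cost}_p$ has a deterministic polynomial-time (1 + g/2 + ε, β)-approximation.

Above the threshold, two insertions can matter to one client. One brings in its optimal center, and another deletes its current center. We limit the damage from the second by searching with a truncated objective. Searching with a modified objective is known as non-oblivious local search [10]; see [4] for a different modification for k-median.

**Algorithm:** Put $f(r)=r^p$, δ = (1−β)/2, and α = 1 + g/2. These satisfy

$$f(\beta)=(2\alpha-1)f(\delta). \tag{3}$$

Run the search of Section 4.2 on β-nets with the objective

$$\Psi(S)=\sum_v\psi(d(v,S)),\qquad \psi(r)=\min\{\alpha f(r),\,f(\beta)\}.$$

Among the nets visited, return the one of smallest $\mathrm{cost}_p$. Note that ψ(r) ≤ αf(r) for all r, and ψ(r) ≥ f(r) for r ≤ β.

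**Correctness:** The following lemma takes the place of Lemma 7.

**Lemma 9.** For every β-net S and every 1-separated set O,

$$\sum_{u\in O}\big(\Psi(S^u)-\Psi(S)\big)\ \le\ \alpha\,\mathrm{cost}_p(O)-\mathrm{cost}_p(S).$$

*Proof.* Fix v. Let s and o be nearest points to v in S and O, respectively. Put r = d(v,s) < β and t = d(v,o). It suffices to show that

$$\Delta:=\sum_{u\in O}\big(\psi(d(v,S^u))-\psi(r)\big)\ \le\ \alpha f(t)-f(r).$$

Since 2β ≤ 1, at most one point of O lies in B(s,β). If there is no such point, or if it is o, Observation 4.1 gives

$$\Delta\le\psi(t)-\psi(r)\le\alpha f(t)-f(r).$$

Otherwise, let o′ ≠ o be that point. From 1 ≤ d(o,o′) < t + r + β we get r + t > 2δ. Inserting o keeps s, and inserting o′ leaves v within distance β of a center. No other insertion increases the distance of v. Therefore

$$\Delta\le\big(\psi(\min\{r,t\})-\psi(r)\big)+\big(f(\beta)-\psi(r)\big).$$

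If ψ(r) = f(β), the second term vanishes, and we conclude as before. So assume that ψ(r) = αf(r).

*Case r ≤ t.* Here Δ ≤ f(β) − αf(r). By (3) and the convexity of f,

$$f(\beta)\le(\alpha-\tfrac12)\big(f(r)+f(t)\big)\le(\alpha-1)f(r)+\alpha f(t).$$

Hence Δ ≤ αf(t) − f(r).

*Case r > t.* Here r > δ, so (3) gives f(β) ≤ (2α−1)f(r). Hence

$$\Delta\le\alpha f(t)+f(\beta)-2\alpha f(r)\le\alpha f(t)-f(r).\qquad∎$$

*Proof of Theorem 8.* Suppose that the current net has $\mathrm{cost}_p(S)>(\alpha+\varepsilon)\mathrm{OPT}$. Apply Lemma 9 to an optimal O. Some move lowers Ψ by at least

$$\frac{\mathrm{cost}_p(S)-\alpha\,\mathrm{OPT}}{n}\ \ge\ \frac{\varepsilon\,\mathrm{cost}_p(S)}{(\alpha+\varepsilon)n}\ \ge\ \frac{\varepsilon\,\Psi(S)}{\alpha(\alpha+\varepsilon)n}.$$

So, until a good enough net has been visited, Ψ is positive and halves every O(n/ε) iterations. It is a {0,1}-combination of the n² numbers ψ(d(u,v)). By Lemma 1, O(n³ log n / ε) iterations suffice. ∎

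### 5.2 The Covering Radius

For the radius, the threshold is again 1/3, and the whole trade-off can be determined.

**Theorem 10.** Fix β ∈ (0,1), and let ρ = max{1, 3β, β/(1−β)}. In every metric, the radius has a polynomial-time (ρ,β)-approximation. If β > 1/3 and P ≠ NP, then in general metrics it has no polynomial-time (ρ − ε, β)-approximation for any ε > 0.

**Algorithm:** For each value R that occurs as a distance, including 0, join all pairs at distance at most R. In each connected component K, look for a point that is within R of every point of K and at distance at least β from every point outside K. If every component has such a point, take one from each. They form a β-separated set of radius at most R. Return the best among these sets and one arbitrary β-net.

*Proof of the upper bound.* Let O be optimal, with radius R. If R ≥ min{1/3, 1−β}, the net has radius less than β ≤ ρR.

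Otherwise, assign each point to a nearest member of O. Each cluster is connected in the graph for R. Points in different clusters are at distance at least 1 − 2R > R, so the clusters are exactly the components. Each center in O is at distance at least 1 − R > β from all other clusters. Thus every component has a suitable point, and the algorithm finds a set of radius at most R. ∎

*Proof of the lower bound.* First let 1/3 < β ≤ 2/3, so that ρ = 3β. Apply the construction of Section 3 to the balanced system of Step 1, with M = 2, δ = 1/3, and b ∈ (1/3, β). Condition (1) holds.

A perfect selection is 1-separated by Claim 3.1 and has radius 1/3. If the system is not perfect, every β-separated set leaves an element uncovered, and so has radius at least b by Claim 3.2. The gap 3b tends to 3β as b → β.

Now let β > 2/3, so that ρ = β/(1−β), and choose b ∈ (2/3, β). We use a clause-and-conflict construction like the one in [3], with different lengths. Given a 3SAT formula, create a point for each occurrence of a literal. Set the distances as follows.

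- Two points in the same clause are at distance 1 − b.
- Complementary literals in different clauses are at distance b.
- All other pairs are at distance 1.

This is a metric. Indeed, a triangle with two sides of length 1 − b lies within one clause and is equilateral, and any other two lengths add up to at least 1.

If the formula is satisfiable, choosing one true literal from each clause gives a 1-separated set of radius at most 1 − b. Conversely, a β-separated set that meets every clause yields a satisfying assignment. So if the formula is unsatisfiable, every β-separated set misses a clause and has radius at least b. The gap b/(1−b) tends to β/(1−β) as b → β. ∎
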